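# History versus Generator ε-Transducers: Sharp exponential gaps and the undecidability of channel complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A channel's ε-transducer can be specified through its histories, by grouping pasts that make the same predictions, or through a generator, a unifilar machine with probabilistically distinct states. Barnett and Crutchfield suggested that the two specifications are equivalent. We determine how far apart they can be for indecomposable generators with $n$ states and finite alphabets. At most $2^n-1$ history states have positive probability under a stationary input, at most $\binom{n}{\lfloor n/2\rfloor}$ under an ergodic input, and at most the Moon–Moser number, about $3^{n/3}$, under an IID input. Each bound is attained with the uniform distribution, using alphabets that grow with $n$. Binary alphabets already give channel complexity at least $n-1$ bits, where equivalence would give at most $\log_2 n$. The specifications do agree under ergodic inputs that contain every finite word. Finally, no algorithm distinguishes channel complexity at most $\log_2 n+1$ from channel complexity at least $n/2$, even for rational generators whose state sequence is IID and independent of the input.

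## I. Introduction

A device that turns one time series into another generally needs memory, and there are two ways to say how much. One can build the device and count its states. Or one can watch it and ask how much of its past must be kept to predict its response to future input. Computational mechanics calls these the *generator* and *history* specifications. For processes without input they agree: a finite, strongly connected, unifilar hidden Markov model with probabilistically distinct states is the ε-machine of the process it generates [2].

Barnett and Crutchfield [1] extended the history specification to channels, obtaining the *ε-transducer*. They measured its size by the entropy $C_X$ of its causal states under an input process $X$, and called the supremum over inputs the *channel complexity* $\overline{C_\mu}$. They also described a generator specification, expected it to be equivalent, and left the proof open. The ε-transducer is now commonly described as a channel's minimal unifilar presentation [1, 3, 4]. Either statement would imply $\overline{C_\mu}\le\log n$ for a generator with $n$ states. (Logarithms are base 2.)

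How large can the channel complexity really be? Can it be calculated from the generator?

We answer both questions for finite generators that are *indecomposable*, meaning that they forget their initial state under every input. Such a generator determines a single stationary, causal, ergodic channel, so no convention about initial conditions is involved. For $n\ge2$ states and unrestricted finite alphabets, the answer to the first question is exact:

| Input process | Largest possible $C_X$ |
|---|---|
| Ergodic, and every finite word has positive probability | $\log n$ |
| Independent, identically distributed (IID) | $\log \mathrm{MM}(n)\approx 0.528\,n$ |
| Ergodic | $\log\binom{n}{\lfloor n/2\rfloor}$ |
| Stationary | $\log(2^n-1)$ |

Here $\mathrm{MM}(n)$ is the largest number of maximal cliques in a graph on $n$ vertices. The first row is what survives of the expected equivalence. The other rows show that the ε-transducer can have exponentially more states than another unifilar presentation of the same channel. Binary alphabets come within one bit of the last row.

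The answer to the second question is no. Even when a rational generator's states are IID and independent of the input, it is undecidable whether $\overline{C_\mu}\le\log n+1$ or $\overline{C_\mu}\ge n/2$. The output alphabet in this result grows with the instance.

We first fix definitions and introduce three example channels. We then describe the causal states of any indecomposable generator and derive the upper bounds. Revisiting the examples shows that the bounds are sharp, and a fourth channel gives undecidability. Earlier work, including the ideas borrowed from it, is discussed in Sec. VIII.

## II. Channels and Their Presentations

We write $X_{a:b}=X_a\cdots X_{b-1}$, and $X_{<t}$ for the past before time $t$. Inputs are stationary processes indexed by $\mathbb Z$. A *periodic input* is a periodic sequence with uniformly random phase, and so is ergodic. The uniform distribution on a set $A$ is $u_A$.

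### A. Generators

Take a finite input alphabet $\mathcal X$, a finite output alphabet $\mathcal Y$, and a set $\mathcal R$ of $n$ states, with transition matrices
$$T^{(y|x)}_{ij}=\Pr(Y_t=y,\ R_{t+1}=j\mid R_t=i,\ X_t=x).$$
For an input word $w$ and an output word $v$ of the same length, $T^{(v|w)}$ is the corresponding matrix product. Set $T^{(w)}=\sum_vT^{(v|w)}$ and $P(v|i,w)=\sum_jT^{(v|w)}_{ij}$.

**Definition 1** ([1]). These data form a *generator* if:

1. The graph of possible transitions is strongly connected and aperiodic.
2. Transitions are *unifilar*: each row of each $T^{(y|x)}$ has at most one nonzero entry.
3. States are *probabilistically distinct*: if $i\ne j$, then $P(v|i,w)\ne P(v|j,w)$ for some $w$ and $v$.

When $P(v|i,w)>0$, unifilarity gives a unique final state $\delta(i,w,v)$.

**Definition 2.** A generator is *indecomposable* [5, 6] if the largest $\ell^1$ distance between rows of $T^{(w)}$ tends to zero as $|w|\to\infty$, uniformly in $w$. It is *forgetful* if, for each symbol $x$, all rows of $T^{(x)}$ are equal.

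Forgetful generators are indecomposable. All generators below are indecomposable.

Fix a bi-infinite input sequence $x$. As $L$ grows, each row of $T^{(x_{t-L:t})}$ is a convex combination of the rows of the shorter products. The rows therefore converge to a common limit $\tau_t$, which depends only on $x_{<t}$. Moreover, $(\tau_t)$ is the only sequence of distributions satisfying
$$\tau_{t+1}=\tau_tT^{(x_t)}\qquad(t\in\mathbb Z).\tag{1}$$
Hence there is exactly one law $\nu_x$ under which $(R,Y)$ is a Markov chain with the given transitions. Its output marginals define the generator's *channel*, which is total, stationary, and causal in the sense of Ref. [1].

Drawing $x$ from an input process $X$, and then $(R,Y)$ from $\nu_x$, gives a stationary process $(X,R,Y)$. We call it the *run* on $X$.

**Lemma 1 (Ergodicity).** *Every shift-invariant event of a run agrees almost surely with a shift-invariant event of its input. In particular, the channel is ergodic.*

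The argument is standard [7] and is given in the Appendix.

### B. Causal States

Given a joint past $(x_{<0},y_{<0})$, let $\beta^{(L)}$ be the probability vector proportional to
$$\tau_{-L}\,T^{(y_{-L:0}|x_{-L:0})}.\tag{2}$$
By martingale convergence, $\beta_0=\lim_L\beta^{(L)}$ exists $\nu_x$-almost surely for every $x$. We call it the *belief*. It is a function of the joint past that does not depend on the input process. Defining $\beta_t$ by translation, every run satisfies
$$\beta_t(i)=\Pr(R_t=i\mid\mathcal F_t),\qquad \mathcal F_t=\sigma(X,Y_{<t}).$$

After this past, the channel answers an input word $w$ with the output word $v$ with probability $\sum_i\beta_0(i)P(v|i,w)$. These probabilities, over all $w$ and $v$, form the past's *future morph*.

**Definition 3** ([1]). The *causal states* of the history ε-transducer are the classes of joint pasts with equal future morphs. Writing $S_0$ for the causal state at time $0$,
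$$C_X=\mathrm H[S_0]\qquad\text{and}\qquad\overline{C_\mu}=\sup_XC_X .$$

Thus $S_0$ is a function of $\beta_0$. Call a generator *readable* if, for some input word, the resulting output determines the starting state. Different beliefs then have different morphs. So the states of a readable generator are probabilistically distinct, and $C_X=\mathrm H[\beta_0]$.

## III. Example Channels

The first two examples have a *probe*, an input symbol "?" on which the machine emits its current state and moves to state $1$. This makes them readable.

### A. Subset Channel

The states are $1,\dots,n$. Besides the probe, there is an input symbol $(A,B)$ for each pair of nonempty sets of states of equal size $k$. Fix a map $\phi_A:\mathcal R\to\mathbb Z_k$ that is bijective on $A$, and a bijection $\psi_B:\mathbb Z_k\to B$. On input $(A,B)$, state $i$ emits a uniform $y\in\mathbb Z_k$ and moves to $\psi_B(\phi_A(i)+y)$.

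The next state has law $u_B$ whatever the current state, so the machine is forgetful. The symbol $(\mathcal R,\mathcal R)$ makes it strongly connected and aperiodic.

### B. Transversal Channel

Partition the states into blocks $D_l$, $l\in\mathbb Z_k$. The inputs are the probe and $0$. On input $0$ the machine emits a uniform $c\in\mathbb Z_k$ and an independent uniform *transversal* $(a_l)\in\prod_lD_l$. A state in $D_l$ moves to $a_{l+c}$.

The next state is a uniform member of a uniform block. This machine is therefore also forgetful, strongly connected, and aperiodic.

### C. Carousel Channel

Let $m=n-1\ge2$. The states are a hub $*$ and cells $1,\dots,m$. The output is binary.

| Input | Output | Hub and cell 1 | Other cells |
|---|---|---|---|
| $0$ | $1$ from cell 1, otherwise $0$ | both go to $*$ | $i\to i-1$ |
| $1$ | a fair bit $y$ | if $y=0$: $*\to *$ and $1\to m$; if $y=1$: $*\to m$ and $1\to *$ | $i\to i-1$ |
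| $2$ | a fair bit $y$ | as on input $1$ | $2\to *$, and $i\to i-2$ for $i\ge3$ |

The *Binary Carousel* has only the inputs $0$ and $1$.

Both versions contain the cycle $*\to m\to\cdots\to1\to *$ and a loop at $*$. Both are readable: on input $0^m$, cell $i$ emits a single $1$ at step $i$, and the hub emits none.

Under any input, a machine that starts in a cell gets, within $m$ steps, a chance of at least $1/2$ to enter the hub. It stays there with probability at least $1/2$ per step. So the hub's column of $T^{(w)}$ is at least $2^{-m}$ whenever $|w|=m$. Every $m$ inputs thus contract the distance between rows by a factor $1-2^{-m}$, and both versions are indecomposable.

## IV. Structure of the Causal States

The beliefs of a general hidden Markov model can fill out an uncountable set. Unifilarity and stationarity together leave only finitely many.

**Theorem 1 (Uniformity).** *In any run of an indecomposable generator, the following hold almost surely for all $t$.*

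1. *The belief $\beta_t$ is uniform on its support $A_t$.*
2. *All states in $A_t$ have the same output law on input $X_t$, and $\delta(\cdot,X_t,Y_t)$ is a bijection from $A_t$ to $A_{t+1}$.*

*If the input is ergodic, then $|A_t|$ is almost surely a constant $k$.*

*Proof.* Let $\omega_t=\beta_t(R_t)$ be the weight that the belief gives to the true state. Then $\mathbb E[-\log\omega_t]=\mathrm H[R_t|\mathcal F_t]\le\log n$. Let $\bar P_t(y)=\sum_i\beta_t(i)P(y|i,X_t)$. By Bayes' rule and unifilarity,
$$\beta_{t+1}(j)=\sum_{i:\ \delta(i,X_t,Y_t)=j}\beta_t(i)\,\frac{P(Y_t|i,X_t)}{\bar P_t(Y_t)}.\tag{3}$$
Take $j=R_{t+1}$ and keep only the term $i=R_t$:
$$\log\omega_{t+1}-\log\omega_t\ \ge\ \log\frac{P(Y_t|R_t,X_t)}{\bar P_t(Y_t)}.\tag{4}$$
Both sides are integrable. The left side has mean zero, by stationarity. The right side has mean
$$\mathbb E\sum_i\beta_t(i)\,D_{\mathrm{KL}}\big(P(\cdot|i,X_t)\,\big\|\,\bar P_t\big)\ \ge\ 0 .$$
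This mean must therefore vanish, and so $P(\cdot|i,X_t)=\bar P_t$ for all $i\in A_t$, almost surely. Equation (4) now reads $\log\omega_{t+1}\ge\log\omega_t$. Since the means are equal, $\omega_{t+1}=\omega_t$ almost surely.

By Lemma 1, $\omega_0$ is almost surely an invariant function of $X$. In particular it is $\mathcal F_0$-measurable, and it is constant if $X$ is ergodic. For each state $i$,
$$0=\Pr\big(R_0=i,\ \beta_0(i)\ne\omega_0\big)=\mathbb E\big[\beta_0(i)\,\mathbf 1\{\beta_0(i)\ne\omega_0\}\big].$$
So every nonzero entry of $\beta_0$ equals $\omega_0$. This proves the first claim, with $|A_t|=1/\omega_0$ for all $t$. Finally, Eq. (3) shows that $\delta(\cdot,X_t,Y_t)$ maps $A_t$ onto $A_{t+1}$. The two sets have the same size, so the map is a bijection. ∎

An observer of the infinite past is thus left with a set of equally likely candidate states, which the input never separates or merges. We record this for whole words.

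**Definition 4.** An input word $w$ *resolves* a pair of states $i\ne j$ if, for some output word $v$, either $P(v|i,w)\ne P(v|j,w)$, or both probabilities are positive and $\delta(i,w,v)=\delta(j,w,v)$.

If $w$ resolves a pair, so does every word that begins with $w$.

**Corollary 1 (Unresolved Pairs).** *Almost surely, no word $X_{0:L}$ resolves a pair of states in $A_0$.*

*Proof.* Given $\mathcal F_0$, any output word that is possible from some state in $A_0$ has positive probability. Apply Theorem 1 along that word at times $0,\dots,L-1$. All states in $A_0$ give it the same probability, and they end in different states. ∎

**Corollary 2 (Equivalence for Unconstrained Inputs).** *Let an indecomposable generator be driven by an ergodic input in which every finite word has positive probability. Then $S_t$ and $R_t$ determine each other almost surely, and $C_X=\mathrm H[R_0]\le\log n$.*

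*Proof.* We build one word that resolves all pairs. Suppose that the word $w$ built so far does not resolve $i$ and $j$. Choose $v$ with $P(v|i,w)=P(v|j,w)>0$. The states $\delta(i,w,v)$ and $\delta(j,w,v)$ differ, so some word $w'$ gives them different output laws. Then $ww'$ resolves $i$ and $j$. Repeat for each pair.

The final word occurs with positive probability, so Corollary 1 forces $k=1$. The belief is therefore the point mass at $R_t$, and different states have different morphs. ∎

The value $\log n$ is attained by the one-step delay channel on $n$ symbols with uniform IID input.

## V. Upper Bounds

For $n\ge2$, let $\mathrm{MM}(n)$ equal $3^{n/3}$, $4\cdot3^{(n-4)/3}$, or $2\cdot3^{(n-2)/3}$ when $n\equiv0$, $1$, or $2\pmod 3$, respectively. Moon and Moser [8] proved that a graph on $n$ vertices has at most $\mathrm{MM}(n)$ maximal cliques.

**Theorem 2 (State Counts).** *For an indecomposable generator with $n\ge2$ states, the causal state $S_0$ almost surely takes one of at most*

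- *(a) $2^n-1$ values, if the input is stationary;*
- *(b) $\binom n{\lfloor n/2\rfloor}$ values, if the input is ergodic;*
- *(c) $\mathrm{MM}(n)$ values, if the input is IID.*

*In each case $C_X$ is at most the logarithm of the bound.*

*Proof.* By Theorem 1, $S_0$ is a function of the nonempty set $A_0$, whose size is a constant $k$ when the input is ergodic. This gives (a) and (b).

For (c), let $\mathcal X_0$ be the set of input symbols with positive probability. Form a graph on $\mathcal R$ by joining two states if no word over $\mathcal X_0$ resolves them. The set $A_0$ is a function of the joint past, so it is independent of the future input. By Corollary 1, each set that $A_0$ takes with positive probability is a clique of size $k$. We show that there is no larger clique. These sets are then maximal cliques, and the Moon–Moser bound applies.

Suppose that there is a clique of size $k'$. On any $x\in\mathcal X_0$ its members have a common output law, and every possible output $y$ sends them to different states. Their images again form a clique: if $w$ resolved two images, $xw$ would resolve two members.

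So we can define a Markov chain $B_t$ on the cliques of size $k'$. Draw $X_t$ from the input law, draw $Y_t$ from the common output law, and set $B_{t+1}=\delta(B_t,X_t,Y_t)$. Choose a stationary distribution for this chain. Mark a uniformly chosen member $R_t\in B_t$ and move it by $\delta$. The moves are bijections, so the marked chain is stationary too, and we extend it to all $t\in\mathbb Z$.

Each input is independent of everything before it. Hence, given the whole input, $(R,Y)$ is a Markov chain with the generator's transitions. By uniqueness of $\nu_x$, the process $(X,R,Y)$ is the run on $X$.

Now condition on $B_{-L}$, $X_{-L:0}$, and $Y_{-L:0}$. These symbols are equally likely from every member of $B_{-L}$. So $R_{-L}$ is still uniform on $B_{-L}$, and $R_0$ is uniform on $B_0$. Therefore
$$\mathrm H[R_0\mid X_{-L:0},Y_{-L:0}]\ge\log k'.$$
As $L\to\infty$, the left side tends to $\mathrm H[R_0\mid X_{<0},Y_{<0}]=\log k$. Thus $k'\le k$. ∎

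## VI. Examples Revisited

To find the examples' beliefs we use a converse of Theorem 1. A *track* for an input sequence $x$ is a sequence of nonempty sets $B_t\subseteq\mathcal R$, $t\in\mathbb Z$, with two properties. On input $x_t$, all states in $B_t$ have the same output law. And every output that is possible under this law maps $B_t$ bijectively onto $B_{t+1}$.

**Lemma 2 (Tracks).** *If $(B_t)$ is a track for $x$, then $\beta_t=u_{B_t}$ for all $t$, $\nu_x$-almost surely.*

*Proof.* If $P_t$ is the common output law, then $u_{B_t}T^{(y|x_t)}=P_t(y)\,u_{B_{t+1}}$. Summing over $y$ shows that $(u_{B_t})$ solves Eq. (1), so $\tau_t=u_{B_t}$. Substituting into Eq. (2) gives $\beta^{(L)}=u_{B_0}$ for every $L$. The same holds at every other time. ∎

**Theorem 3 (Sharpness).** *For every $n\ge2$, each bound in Theorem 2 is attained by a forgetful $n$-state generator and an input of the stated kind, with $S_0$ uniformly distributed. In particular, the largest channel complexity of an indecomposable $n$-state generator is exactly $\log(2^n-1)$.*

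*Proof.* For (b), use the Subset Channel. Let the sets $B_t$ be IID and uniform among the sets of size $k$, and let $X_t=(B_t,B_{t+1})$. This input is ergodic, and $(B_t)$ is a track for it. By Lemma 2 and readability, $S_0$ is uniform on $\binom nk$ causal states. Take $k=\lfloor n/2\rfloor$.

For (a), mix these inputs over $k=1,\dots,n$ with weights $\binom nk/(2^n-1)$.

For (c), use the Transversal Channel with blocks of size $3$, apart from one block of size $2$ or $4$ if needed. Then $\prod_l|D_l|=\mathrm{MM}(n)$. Drive it with the constant input $0$, which is IID.

Each $\tau_t$ gives every block mass $1/k$. Any distribution with this property is sent by the next output to the uniform distribution on the emitted transversal, which has the property again. By Eq. (2), $\beta_0$ is uniform on the transversal emitted at time $-1$. All $\mathrm{MM}(n)$ transversals are equally likely. ∎

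These examples have large alphabets, and their inputs never use the probe. The Carousel shows that neither feature is needed for an exponential gap.

**Theorem 4 (Small Alphabets).** *For $n\ge3$, the $n$-state Binary Carousel has a stationary input with $C_X=n-1$. For the Carousel with three input symbols,*
$$\sup_{X\ \mathrm{periodic}}C_X\ \ge\ \log\binom{n}{\lfloor n/2\rfloor}-1 .$$

*Proof.* For a pattern $b\in\{0,1\}^m$, let $B(b)=\{*\}\cup\{i:b_i=1\}$. By the table in Sec. III C, the following two moves meet the conditions for one step of a track from $B(b)$ to $B(b')$:

- *Rotation.* Apply input $b_1$. Then $b'=b_2\cdots b_mb_1$.
- *Exchange.* If $b_1b_2=10$, apply input $2$. Then $b'=b_3\cdots b_m01$.

For the first claim, choose $b$ uniformly and let the input repeat $b$ in both directions. This input is stationary, and rotations give the track $B_t=B(X_{t:t+m})$. So $S_0$ is uniform on $2^{m}=2^{n-1}$ causal states.

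For the second claim, consider the patterns with $\ell=\lfloor m/2\rfloor$ ones. An exchange, with suitable rotations before and after it, replaces any adjacent pair $10$ by $01$. Such replacements take every pattern to $0^{m-\ell}1^\ell$. Rotations take that pattern to $1^\ell0^{m-\ell}$, from which replacements reach every pattern. So the moves form a strongly connected graph on these $\binom m\ell$ patterns.

Take a closed walk through all of them. For each rotation orbit, insert $J$ full turns around the orbit at one of the walk's visits to it. Repeating the enlarged walk gives a periodic input together with a track. By Lemma 2, the law of $S_0$ is the walk's occupation measure, which tends to the uniform distribution as $J\to\infty$. Finally, Pascal's rule gives $\binom n{\lfloor n/2\rfloor}\le2\binom m\ell$. ∎

## VII. Undecidability: The Gated Channel

The channel complexity of an $n$-state generator can be as large as nearly $n$ bits. We now show that no algorithm can tell whether it is close to $\log n$ or of order $n$.

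**Theorem 5 (Undecidability).** *Fix $0<\eta\le1$. No algorithm takes a forgetful generator with rational transition probabilities and decides which of the following holds, given that exactly one does. Here $n$ is the generator's number of states.*

- *(i) $C_X\le\log n+\eta$ for every stationary input.*
- *(ii) $C_X\ge n/2$ for some periodic input.*

*This remains true for generators with five input symbols whose state sequence is IID and independent of the input.*

We reduce from the emptiness problem for probabilistic automata [9, 10], in the form stated in Ref. [11, Theorem 1]. An instance consists of rational stochastic matrices $M_0,M_1$ on a finite set $Q$, a start state $q_0$, and a different accepting state $q_f$. For a binary word $w$, let $p(w)=(M_{w_1}\cdots M_{w_{|w|}})_{q_0q_f}$. *It is undecidable whether $p(w)>1/2$ for some $w$.*

The obstacle is that a forgetful generator cannot hold the automaton's state distribution for even one step. We instead run the automaton in the *differences* between the observer's candidate states. A fresh random mask, added to all candidates, makes each of them pure noise and leaves their differences intact.

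### A. Construction

Let $\mathcal P=Q\cup\{\mathsf e,\mathsf s\}$ be a set of *places*, where $\mathsf e$ stands for "exposed" and $\mathsf s$ for "safe". Let $K=10\cdot3^{|\mathcal P|}$. A large integer $N$ and a small rational $\theta>0$ are chosen later.

A state is a triple $(\kappa,j,z)$, consisting of a *slot* $\kappa\in\mathbb Z_K$, a *lane* $j\in\mathbb Z_N$, and a vector $z\in\mathbb F_3^{\mathcal P_\kappa}$. Here $\mathcal P_0=\mathcal P$, and $\mathcal P_\kappa=\{\mathsf s\}$ for $\kappa\ne0$. Thus
$$n=N\big(3^{|\mathcal P|}+3(K-1)\big)\le3.1\,KN.\tag{5}$$
Let $\pi$ be the distribution that picks $\kappa$ and $j$ uniformly and then picks $z$ uniformly.

The inputs are $0$, $1$, $\#$, $\diamond$, and a probe. On the probe, the machine draws its next state from $\pi$ and emits both its current and its next state.

On any other input $x$ it draws the following, independently of each other and of its state, and emits all of them:

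- uniform shifts $c\in\mathbb Z_K$ and $d\in\mathbb Z_N$;
- a uniform *mask* $\rho\in\mathbb F_3^{\mathcal P}$;
- a uniform *payload* $g:\mathbb Z_N\to\mathbb F_3$;
- a flag $\iota$, which is $1$ with probability $\theta$ when $x=\diamond$ and is $0$ otherwise;
- a partial map $f$ from $\mathcal P$ to itself, as in the table.

| $x$ | $f(q)$ for $q\in Q$ | $f(\mathsf e)$ | $f(\mathsf s)$ |
|---|---|---|---|
| $0$ or $1$ | drawn from row $q$ of $M_x$, independently for each $q$ | $\mathsf e$ | $\mathsf s$ |
| $\#$ | $q_0$ if $q=q_f$, otherwise undefined | $\mathsf e$ or $\mathsf s$, by a fair coin | $\mathsf s$ |
| $\diamond$ | $\mathsf e$ | undefined | $\mathsf e$ |

Let $f^{\circ}$ be the partial map that sends $\mathsf e$ and $\mathsf s$ to $\mathsf s$ and is undefined on $Q$. A partial map $h$ acts linearly on vectors by $(h_*z)(a')=\sum_{a:\,h(a)=a'}z(a)$. Write $\mathbf 1_a$ for the unit vector at place $a$. The next state is $(\kappa+c,\ j+d,\ z')$, where
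$$z'=\begin{cases}f_*z+\iota\,g(j)\,\mathbf 1_{q_0}+\rho&\text{if }\kappa=c=0,\\[2pt] f^{\circ}_*z+\rho|_{\mathcal P_{\kappa+c}}&\text{otherwise.}\end{cases}\tag{6}$$

This machine is unifilar, and the probe makes it readable. Because $c$, $d$, and $\rho$ are uniform, every row of every $T^{(x)}$ equals $\pi$, which is positive. So it is a forgetful generator whose states are IID and independent of the input. We call it the *Gated Channel*.

### B. Beliefs

If the past contains a probe, unifilarity makes the belief a point mass. Consider then a past with no probe.

A *batch* is a sequence of slots $(\kappa_t)_{t\le0}$ with $\kappa_{t+1}=\kappa_t+c_t$. There are $K$ batches, labeled by $\kappa_0$. Step $t$ is *active* for a batch if $\kappa_t=c_t=0$. Each step is active for at most one batch. For a given batch, let $h_t=f_t$ at active steps and $h_t=f^\circ$ at the others.

We follow the payloads using *tokens*. At an active step $t$ with $\iota_t=1$, a token carrying $g_t$ is born in the batch and put at $q_0$. At each later step $t'$ it moves by $h_{t'}$, and it dies if that map is undefined at its place.

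Suppose that the machine follows a given batch and is in lane $j$ at time $0$. Iterating Eq. (6) from time $-L$ gives
$$z_0=h_*z_{-L}+\bar\rho+\sum_t g_t(j-d_t-\cdots-d_{-1})\,\mathbf 1_{a_t}.\tag{7}$$
Here $h=h_{-1}\circ\cdots\circ h_{-L}$, restricted to the places of the slot $\kappa_{-L}$, and $\bar\rho$ collects the masks. The sum is over birth times $t\in[-L,0)$ of the batch's tokens that are alive at time $0$, and $a_t$ is such a token's place at time $0$. The map $h$, the vector $\bar\rho$, and the tokens' paths do not depend on $j$, on $z_{-L}$, or on the payloads.

**Lemma 3 (Gated Beliefs).** *For a past with no probe, $\beta_0=\beta^{(L)}$ for all large $L$. If no token is alive at time $0$, then $\beta_0$ lies in a fixed set of at most $\Delta=4^{|\mathcal P|+K-1}$ distributions.*

*Proof.* The output laws do not depend on the state, so $\beta^{(L)}$ is the image of $\pi$ under the last $L$ updates. Under it, the pair $(\kappa,j)$ is uniform. Given this pair, Eq. (7) shows that $z$ is uniform on a coset of the subspace spanned by the places in the range of $h$.

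Hence $\beta^{(L)}$ is determined by its support. Since $\pi$ is positive, these supports decrease with $L$, so they are eventually constant.

If no token is alive, the coset does not depend on $j$. Each coordinate of each slot is then either free or fixed at one of three values. There are $|\mathcal P|+K-1$ such coordinates in all. ∎

### C. Token Lifetimes

A *round* of a batch is a stretch of consecutive active steps that opens with an input $\diamond$ and closes with the next $\diamond$. Successive rounds may share a $\diamond$. The inputs and the shifts $c_t$ determine the rounds, and we condition on them. A round's input has the form
$$\diamond\,w_1\#\,w_2\#\cdots w_r\#\,w_{r+1}\,\diamond$$
with $r\ge0$ and binary words $w_i$.

The round *deposits* if a token is born at its opening step and survives its closing step. It *wipes* if none of its $r$ symbols $\#$ sends $\mathsf e$ to $\mathsf s$. These events have probabilities
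$$\alpha=\theta\prod_{i=1}^rp(w_i)\qquad\text{and}\qquad\gamma=2^{-r}.\tag{8}$$
A deposit depends on the opening flag and on the maps drawn at the round's binary symbols. A wipe depends on the round's coins. So all of these events, over all rounds, are independent.

Call a token *stored* if it is at $\mathsf e$ or $\mathsf s$.

**Lemma 4 (Lifetimes).** *A batch holds a stored token at time $0$ if and only if, among its rounds completed by then, some round deposits and no later round wipes.*

*Proof.* A token in $Q$ dies at any inactive step and moves to $\mathsf e$ at an active $\diamond$. So a token becomes stored exactly when it is deposited.

A stored token dies only by being at $\mathsf e$ at an active $\diamond$. Any inactive step puts it at $\mathsf s$, and only an active $\diamond$ returns it to $\mathsf e$. So its death closes a round in which no $\#$ moved it to $\mathsf s$, that is, a round that wipes. Conversely, just after a round's opening step all stored tokens are at $\mathsf e$, and so a round that wipes kills them all. ∎

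### D. Proof of Theorem 5

The numbers $K$ and $\Delta$ do not depend on $N$. Choose $N$ so that $\log(1+\Delta/n)\le\eta/2$. Then choose $\theta$ so that $\lambda=(K+1)\theta$ satisfies $\lambda\le1/2$ and $\mathrm H_2(\lambda)+\lambda n\le\eta/2$, where $\mathrm H_2$ is the binary entropy. Replacing $\eta$ by a smaller rational if necessary, we can compute such choices from the automaton. Since $n\ge K>800$, alternatives (i) and (ii) exclude each other. It remains to show that they correspond to the two answers to the emptiness problem.

*Suppose that $p(w)\le1/2$ for every $w$.* By Eq. (8), every round has $\alpha\le\theta\gamma$. Fix an input past with no probe, the shifts $c_t$, and a batch. Number the batch's completed rounds $1,2,\dots$ backward from time $0$. There may be finitely or infinitely many. By Lemma 4, the probability that the batch holds a stored token is at most
$$\sum_l\alpha_l\prod_{l'<l}(1-\gamma_{l'})\ \le\ \theta\sum_l\gamma_l\prod_{l'<l}(1-\gamma_{l'})\ \le\ \theta,$$
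since the last sum telescopes. A token that is in $Q$ at time $0$ was born at the most recent $\diamond$, which happens with probability at most $\theta$. So, over all $K$ batches, some token is alive with probability at most $\lambda$.

Now take any stationary input. Outside an event of probability at most $\lambda$, the belief is one of $n$ point masses or one of the $\Delta$ distributions in Lemma 3. On that event it takes at most $2^n$ values, by Theorem 1. Therefore
$$C_X\le\mathrm H_2(\lambda)+\log(n+\Delta)+\lambda n\le\log n+\eta .$$

*Suppose instead that $p=p(w)>1/2$ for some $w$.* Use the periodic input that repeats $(w\#)^r\diamond$. Every round then has $\alpha=\theta p^r$ and $\gamma=2^{-r}$.

A batch's slots $\kappa_{-1},\kappa_{-2},\dots$ are IID and uniform, and step $t$ is active exactly when $\kappa_t=\kappa_{t+1}=0$. So almost surely each batch has infinitely many rounds, and some of them wipe. Over a round that wipes, the composition of the maps $h_t$ is nowhere defined: the opening step has range $\{\mathsf e\}$, that place stays fixed, and the closing step is undefined there. Hence the first term of Eq. (7) vanishes for all large $L$. By Lemma 3, the belief then specifies one vector $z$ for each slot and lane.

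By Lemma 4, a batch holds a stored token exactly when its most recent round that deposits or wipes is one that deposits. This has probability
$$\frac{\alpha}{\alpha+\gamma-\alpha\gamma}\ \ge\ \frac{\alpha}{\alpha+\gamma}.$$

Let $\mathcal G$ be the whole joint past except for the payloads. Given $\mathcal G$, consider a batch with a stored token, at place $a$ say. By Eq. (7), the function $j\mapsto z(a)$ is a constant plus a nonempty sum of cyclic shifts of independent uniform payloads. It is therefore uniform on $\mathbb F_3^N$. Different batches use different payloads, and the belief determines all of these functions. By readability,
$$C_X=\mathrm H[\beta_0]\ \ge\ \mathrm H[\beta_0\mid\mathcal G]\ \ge\ \frac{\alpha}{\alpha+\gamma}\,KN\log3 .$$
As $r\to\infty$, the ratio $\alpha/\gamma=\theta(2p)^r$ diverges. Since $\log3>1.58$, and $n/2\le1.55\,KN$ by Eq. (5), we get $C_X\ge n/2$ for large $r$. ∎

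## VIII. Discussion

### A. Related Work: Synchronization

Travers and Crutchfield [2] proved the history–generator equivalence for finite ε-machines. With a one-symbol input alphabet, Corollary 2 recovers its generator-to-history direction for aperiodic machines. The word built in that corollary is a stochastic version of Moore's homing experiment [12].

Ref. [2] also compares history machines with the Krieger cover of a sofic shift, which can have states beyond those of the minimal unifilar presentation. For a process with a finite generator, such extra states have probability zero. Theorems 3 and 4 show that an input can put all, or nearly all, of the probability on them.

The uniformity in Theorem 1 is a familiar phenomenon. Finite ergodic extensions have uniform fibers, by Rokhlin's skew-product theorem. For a state driven by observed IID random maps, the closest work is that of Yano [13] and of Ito, Sera, and Yano [14]. They use the F-cliques of the road-coloring problem [15], which the cliques in Theorem 2(c) adapt. Theorem 1 treats arbitrary stationary inputs and outputs whose law depends on the state. It is also well known that a filter can fail to forget even when its hidden chain mixes; see Ref. [16] and its references. To our knowledge, the sharp state counts and the small-alphabet construction are new.

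### B. Related Work: Computability

Elkouss and Pérez-García [17] showed that the capacity of a finite-state channel is uncomputable by running a probabilistic automaton in the channel's state. Forgetting assumptions are the usual remedy. The capacity of an indecomposable channel lies between finite-block bounds that converge to each other [6, Sec. 4.6]. Likewise, a Doeblin condition makes the long-run value of hidden stochastic games approximable [18]. Theorem 5 shows that channel complexity, though defined by analogy with capacity, remains inapproximable when the state is forgotten in one step.

The race between deposits and wipes adapts an amplification idea of Freivalds [19], Condon and Lipton [10], and Gimbert and Oualhadj [20]. The mask is a one-time pad. What is added here is their use to place an automaton in the belief of a generator whose state carries no trace of it.

### C. Scope

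The Minimality Theorem of Ref. [1] compares the causal states with other *partitions of the past*, and our results do not contradict it. What fails is the broader claim of minimality among *unifilar presentations*. The state of a unifilar generator need not be a function of the past.

By Corollary 2, an ergodic input produces a gap only if it omits some word. Replacing its symbols independently by uniform ones, at any positive rate, brings $C_X$ down to at most $\log n$. Constrained inputs are nonetheless part of the definition of $\overline{C_\mu}$, and Ref. [1] uses periodic inputs to attain it in several examples.

We have also kept the definition in Ref. [1], under which pasts are compared on all input futures. Comparing them only on the futures that can actually occur gives the support-restricted models of Ref. [4]. Our lower bounds do not concern those.

We do not know whether $n/2$ in Theorem 5 can be raised to $(1-o(1))n$, or whether that theorem holds with a fixed output alphabet.

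## IX. Conclusion

For finite indecomposable generators, the history and generator ε-transducers agree under ergodic inputs that contain every word. Over all stationary inputs, predicting an $n$-state generator can take $\log(2^n-1)$ bits, and never more. The limits for ergodic and IID inputs are given by the central binomial coefficient and the Moon–Moser number. No algorithm can tell from the generator whether its channel complexity is at most $\log n+1$ or at least $n/2$. The memory needed to run a channel and the memory needed to predict it are therefore different quantities, even for unifilar machines.

## Appendix: Proof of Lemma 1

Let $E$ be an invariant event of the run, and let $\zeta>0$. Choose an event $C$ that depends on a finite window and satisfies $\Pr(E\,\triangle\,C)<\zeta$. Its translate $C_l$ by $l$ steps also satisfies $\Pr(E\,\triangle\,C_l)<\zeta$.

Under $\nu_x$, the Markov property bounds $|\nu_x(C\cap C_l)-\nu_x(C)\nu_x(C_l)|$ by the largest distance between rows of $T^{(w)}$, where $w$ is the input between the two windows. By indecomposability, this tends to zero as $l\to\infty$, uniformly in $x$.

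In $L^1$, the variable $\Pr(C\cap C_l\mid X)$ is within $2\zeta$ of $\Pr(E\mid X)$. Similarly, $\Pr(C\mid X)\Pr(C_l\mid X)$ is within $2\zeta$ of $\Pr(E\mid X)^2$. Hence
$$\mathbb E\,\big|\Pr(E\mid X)-\Pr(E\mid X)^2\big|\le4\zeta .$$
Since $\zeta$ is arbitrary, $\Pr(E\mid X)\in\{0,1\}$ almost surely. So $E$ agrees almost surely with the input event $\{\Pr(E\mid X)=1\}$, which is therefore invariant up to a null set. ∎
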